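# Efficient Estimation of a Gaussian Mean with Federated Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the mean of $N(\theta,I_d)$ when each of $n$ data-holders has $m$ records and may only publish messages that are $\epsilon$-differentially private for every record. The case $m=1$ is the local model. We determine the minimax risk in high dimension, including its constant, for $m\epsilon$ almost as large as $d$. It equals $(1+o(1))\,d^2/(nm^2\kappa_\epsilon^2)$, with $\kappa_\epsilon$ explicit at every privacy level. Thus $m$ records in one hand are worth $m^2$ locally privatized records. The lower bound covers interactive protocols, and also $(\epsilon,\delta)$-privacy for small $\delta$. It is attained by a new non-interactive, polynomial-time mechanism that satisfies pure differential privacy on all data sets. In contrast, the usual Gaussian mechanism loses a factor of order $\log(1/\delta)$, and the usual purely private additive noise loses a factor of order $d$.

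## 1 Introduction

Suppose that $n$ data-holders, such as hospitals, have $m$ records each. All records are independent with law $N(\theta,I_d)$, and $\theta\in\mathbb R^d$ is unknown. A holder may process its records jointly, but whatever it publishes must protect each of them. We ask how accurately $\theta$ can be estimated, and by which mechanism.

A data set $x$ is a finite multiset of points of $\mathbb R^d$, and $x+y$ denotes $x$ with the record $y$ inserted. A mechanism is a Markov kernel $Q$ from data sets to a standard Borel space. We write $Q\in\mathcal Q_\epsilon$ if
$$e^{-\epsilon}Q(B|x)\le Q(B|x+y)\le e^{\epsilon}Q(B|x)\tag{1}$$
for all $x$, $y$ and all events $B$. The version in which a record is replaced is treated in Subsection 2.2.

One holder's records $X_1,\dots,X_m$ have score $S=\sum_i(X_i-\theta)$. Its message $Z$ has score $M=\mathbb E_\theta[S|Z]$ and Fisher information $I_\theta(Q)=\mathbb E_\theta[MM^T]$ (Steinberger, 2024, Lemma 3.1). Minimizing the sum of the asymptotic variances therefore means solving
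$$\min_Q\ \operatorname{tr}\big(I_\theta(Q)^{-1}\big)\quad\text{subject to}\quad Q\in\mathcal Q_\epsilon.\tag{2}$$

Kalinin and Steinberger (2025) solved the replacement version for $d=m=1$ and $\epsilon\le1.04$. There, randomized response on the sign of $X_1-\theta$ is optimal, with information $\frac2\pi\tanh^2(\epsilon/2)$. They leave the multivariate problem open. For $m>1$ there is a further obstacle. The contributions of the records must add up coherently, while (1) must also hold on data sets that look nothing like a Gaussian sample.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
$$p=\frac1{1+e^\epsilon},\qquad u=\Phi^{-1}(1-p),\qquad t=1-e^{-\epsilon},\qquad \kappa_\epsilon=\frac{t\,\phi(u)}p=2\sinh(\epsilon)\,\phi(u).\tag{3}$$
We assume $\|\theta\|\le R$ and write $L=\log(md)$. All limits are taken as $d\to\infty$, and $m,n,\epsilon,R$ may depend on $d$. The regime of interest is
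$$(m\epsilon+L)(L+R^2)=o(d).\tag{4}$$
For fixed $\epsilon$ and $R$ this says $m=o(d/\log d)$. Define
$$k=\lceil 8(m\epsilon+L)\rceil,\qquad \Delta=\frac{k(L+R^2)}d,\qquad \rho=\eta=\max\{\Delta^{1/5},1/k\},\qquad \tau=\frac{\rho^2}{\sqrt{2k}}.$$
Under (4) we have $\rho\to0$, and we take $d$ large enough that $\rho<1$.

Our main contribution is the following **pooled threshold mechanism** $Q^*$.

1. *Filter.* Discard the records with $\|x_i\|^2>(1+\rho)d$ and sort the rest lexicographically. Go through the pairs $i<j$ in lexicographic order. If both records are still present and $|\langle x_i,x_j\rangle|>\tau d$, discard both. Call the result $F(x)$.

2. *Subsample.* Include each record of $F(x)$ in a set $A$, independently with probability $t$.

3. *Test.* Let $\Lambda(A)=d^{-1}\|\sum_{i\in A}x_ix_i^T\|_{\rm op}$ and
$$h(A)=\min\Big\{1,\Big(2-\max\Big\{\frac{\Lambda(A)-1}\rho,\frac{|A|}k\Big\}\Big)_+\Big\}.$$
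Continue with probability $(1-\eta)h(A)$. Otherwise abstain and publish $Z=0$.

4. *Release.* Put $v_i=x_i/\sqrt{(1+2\rho)d}$. Independently draw $W\sim N(0,I_d)$ and standard normal variables $\xi_i$ conditioned on $\xi_i>u$. Publish
$$Z=\sum_{i\in A}\xi_iv_i+\Big(I_d-\sum_{i\in A}v_iv_i^T\Big)^{1/2}W.\tag{5}$$

The square root exists because $h(A)>0$ implies $\Lambda(A)<1+2\rho$.

**Theorem 1.** *(a) For all $d,m\ge1$, $\epsilon>0$, $\theta\in\mathbb R^d$ and $Q\in\mathcal Q_\epsilon$,*
$$\operatorname{tr}\big(I_\theta(Q)^{-1}\big)\ \ge\ \frac{d^2}{\operatorname{tr}I_\theta(Q)}\ \ge\ \frac{d^2}{m^2\kappa_\epsilon^2}+\frac{d(m-1)}{m^2}.$$

*(b) The mechanism $Q^*$ belongs to $\mathcal Q_\epsilon$. Under (4), uniformly in $\|\theta\|\le R$,*
$$\operatorname{tr}\big(I_\theta(Q^*)^{-1}\big)=(1+o(1))\frac{d^2}{m^2\kappa_\epsilon^2}.$$
*Hence $Q^*$ solves (2) up to a factor $1+o(1)$.*

For fixed $\epsilon$, part (a) shows that the value in (b) is unattainable once $m$ is of order $d$. The range of $m$ is then optimal up to a logarithm.

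The idea behind (5) is that $Z$ would be exactly $N(0,I_d)$ if the $\xi_i$ were not conditioned. Each record tilts only its own $\xi_i$, and undoing that tilt makes the record disappear into the noise. All records can therefore share one noise vector without sharing a privacy budget. Steps 1–3 make (5) usable on every data set at no first-order cost.

To estimate $\theta$, let every holder apply $Q^*$ and let $\bar Z$ be the average message. Put
$$c=\frac{(1-\eta)\,m\kappa_\epsilon}{\sqrt{(1+2\rho)d}},\qquad b(\theta)=\frac{\mathbb E_\theta Z}{c}-\theta,$$
and let $\Pi$ be the projection onto the ball of radius $R$. We define $\hat\theta$ by
$$\hat\theta+b(\Pi\hat\theta)=\bar Z/c.\tag{6}$$
Lemma 5 below shows that $b\circ\Pi$ is a contraction for large $d$, so the solution is unique.

We compare $\hat\theta$ with all interactive protocols. In such a protocol the holders post finitely many public messages. Each is computed from its author's data, the earlier messages, and public or fresh private randomness. The protocol is $\epsilon$-private if the transcript satisfies (1) as a function of any one holder's data set, the others being fixed.

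**Theorem 2.** *Assume (4) and $d^2/(nm^2\kappa_\epsilon^2)=o(R^2)$. Then*
$$\inf\ \sup_{\|\theta\|\le R}\mathbb E_\theta\|\tilde\theta-\theta\|^2=(1+o(1))\,\frac{d^2}{n\,m^2\kappa_\epsilon^2},$$
*where the infimum runs over all $\epsilon$-private protocols and all estimators $\tilde\theta$. The non-interactive procedure (6) attains this risk. If $n\kappa_\epsilon^2=o(d^5)$, so does the plain average $\bar Z/c$.*

The second assumption says that the risk is small compared with that of the trivial estimator $0$. The proof is in Appendix A.1.

### 1.1 Related Literature

Efficiency in the local model was developed by Steinberger (2024), made explicit for the Gaussian mean by Kalinin and Steinberger (2025), and studied through extremal mechanisms by Amorino and Gloter (2025, 2026). For a single unit vector, Asi et al. (2022) proved that PrivUnit (Bhowmick et al., 2018) is the optimal unbiased randomizer. For $m=1$, Steps 2 and 4 essentially reduce to their Gaussian variant PrivUnitG. These mechanisms all process one record at a time.

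In the federated model, Cai et al. (2024) and Li et al. (2024) obtain minimax rates, up to constants or logarithms, for several estimation problems. Information bounds of order $m^2\epsilon^2$ are known from this work. Auddy et al. (2026) study the model under Gaussian differential privacy. For a single holder, Hopkins et al. (2022) give accurate purely private mean estimators when $m\epsilon$ is at least of order $d$. We know of no earlier sharp constant for (2) with $m>1$. When $m\epsilon^2\to\infty$ and (4) holds, we also know of no earlier purely private procedure shown to attain the order in Theorem 2.

Several ingredients have precedents. The lower bound sharpens the tracing argument of Dwork et al. (2015), and it treats interaction as Barnes et al. (2020) do. Completing a linear map with complementary Gaussian noise appears in the average-case reductions of Brennan and Bresler (2020). Lemma 4 is the alternating-path property of greedy matchings, familiar from Karp et al. (1990). Filtering by pairwise relations is used by Tsfadia et al. (2022) under approximate privacy. The general extension theorem of Borgs et al. (2018) doubles $\epsilon$, which would lose the constant we seek.

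## 2 Proof of main results

We abbreviate $\kappa=\kappa_\epsilon$.

### 2.1 Proof of Theorem 1

We first bound what a message reveals about one record, and deduce part (a). We then verify privacy and compute the moments of $Q^*$. We use the elementary inequality
$$0<\kappa-u<\min\{u,1\},\tag{7}$$
which is proved in Appendix A.2.

#### 2.1.1 The information in one record

**Lemma 1.** *Let $X\sim N(0,I_d)$. Given $X=y$, let $Z$ have law $Q_y$, where $e^{-\epsilon}Q_\circ\le Q_y\le e^\epsilon Q_\circ$ for a probability measure $Q_\circ$ and all $y$. Then $\mathbb E\|\mathbb E[X|Z]\|^2\le\kappa^2$.*

*Proof.* Put $a=2\sinh\epsilon$, so that $e^{-\epsilon}+ap=1$. The density of $(Z,X)$ with respect to $Q_\circ\otimes N(0,I_d)$ has the form $r=e^{-\epsilon}+ag$ with $0\le g\le1$. For fixed $z$ let $s(z)=\mathbb E\,r(z,X)-1$. Then $\int s\,dQ_\circ=0$ and $\mathbb E\,g(z,X)=p+s(z)/a$.

Among functions with values in $[0,1]$ and a given Gaussian mean, the indicator of a half-space has the largest first moment in any given direction. Hence
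$$\|\mathbb E[X\,r(z,X)]\|\le\psi(s(z)),\qquad \psi(s):=a\,\phi\big(\Phi^{-1}(p+s/a)\big).$$
Let $\beta=2\kappa u-\kappa^2$. By (7), $0\le\beta\le\kappa^2$. We claim that
$$\chi(s):=(1+s)(\kappa^2+\beta s)-\psi(s)^2\ge0\qquad\text{on }[e^{-\epsilon}-1,\ e^\epsilon-1].$$

We have $\psi(0)=\kappa$, $\psi'(0)=u$ and $\psi\psi''=-1$. So $\chi(0)=\chi'(0)=0$ and $\chi''=2(1+\beta-\psi'^2)$. In particular, $\chi''(0)=2(1-(\kappa-u)^2)>0$. Since $\psi'$ is monotone, $\chi$ is convex on an interval around $0$ and concave on each of the two remaining intervals. On the middle interval $\chi\ge0$. At the outer endpoints $\psi=0$, so $\chi\ge0$ there too. Concavity proves the claim.

Consequently,
$$\mathbb E\|\mathbb E[X|Z]\|^2\le\int\frac{\psi(s)^2}{1+s}\,dQ_\circ\le\int(\kappa^2+\beta s)\,dQ_\circ=\kappa^2.\qquad\blacksquare$$

#### 2.1.2 From one record to $m$ records

By translation, assume $\theta=0$. Let $T=\operatorname{tr}I_0(Q)=\sum_i\mathbb E\langle M,X_i\rangle$. Write $X_{-i}$ for the data without record $i$, and $S_{-i}=S-X_i$.

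Given $X_{-i}$, Lemma 1 applies with $Q_\circ=Q(\cdot|X_{-i})$. Since $\mathbb E\langle S_{-i},X_i\rangle=0$, for every $\alpha\in\mathbb R$ we get
$$\mathbb E\langle M,X_i\rangle=\mathbb E\big\langle M-\alpha S_{-i},\,\mathbb E[X_i|Z,X_{-i}]\big\rangle\le\kappa\,\big(\mathbb E\|M-\alpha S_{-i}\|^2\big)^{1/2}.$$
Summing over $i$ and applying Cauchy–Schwarz gives
$$T^2\le m\kappa^2\big[mT-2\alpha(m-1)T+\alpha^2m(m-1)d\big].$$
The choice $\alpha=T/(md)$ yields
$$T\le\frac{m^2\kappa^2}{1+(m-1)\kappa^2/d}.\tag{8}$$
Together with the arithmetic–harmonic mean inequality for the eigenvalues of $I_0(Q)$, this proves part (a).

#### 2.1.3 Privacy of the mechanism

For $\Lambda(A)\le1+2\rho$, let $\mu_A$ be the law of (5).

**Lemma 2.** *If $\Lambda(A+y)\le1+2\rho$, then $\mu_{A+y}\le\mu_A/p$.*

*Proof.* Let $v$ and $\xi$ belong to the record $y$, and let $V=\sum_{i\in A}v_iv_i^T$. The law of $\xi$ is at most $1/p$ times $N(0,1)$. If we replace $\xi$ by an unconditioned standard normal, then $\xi v+(I_d-V-vv^T)^{1/2}W$ has law $N(0,I_d-V)$. The output then has law $\mu_A$. $\blacksquare$

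Call a data set *admissible* if all its records satisfy $\|x_i\|^2\le(1+\rho)d$ and all its pairs satisfy $|\langle x_i,x_j\rangle|\le\tau d$.

**Lemma 3.** *Steps 2–4 satisfy (1) whenever $x+y$ is admissible.*

*Proof.* We treat abstention as a separate symbol, since replacing it by $0$ is post-processing. Let $A$ be the subsample of $x$. Apart from abstention, the output on $x$ has the sub-probability law $\nu_x=(1-\eta)\mathbb E[h(A)\mu_A]$. Conditioning on whether $y$ is sampled gives
$$\nu_{x+y}=(1-t)\nu_x+t(1-\eta)\,\mathbb E[h(A+y)\mu_{A+y}].$$
We have $h(A+y)\le h(A)$, so Lemma 2 yields
$$(1-t)\,\nu_x\le\nu_{x+y}\le(1-t+t/p)\,\nu_x.\tag{9}$$
By (3), the two factors are $e^{-\epsilon}$ and $e^\epsilon$. Admissibility has not been used so far.

It remains to compare the probabilities of abstention. The number $\Lambda(A+y)$ is the largest eigenvalue of the Gram matrix of $A+y$ divided by $d$. Splitting off the entries between $y$ and $A$, and using admissibility, we find
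$$\Lambda(A+y)\le\max\{\Lambda(A),1+\rho\}+\tau\sqrt{|A|}.$$
If $|A|\ge2k$, then $h(A)=h(A+y)=0$. Otherwise
$$0\le h(A)-h(A+y)\le\max\{\tau\sqrt{2k}/\rho,\ 1/k\}\le\rho.$$
So inserting $y$ raises the probability of abstention by an amount in $[0,t\rho]$. That probability is at least $\eta=\rho$. The ratio therefore lies in $[1,1+t]\subset[1,e^\epsilon]$. $\blacksquare$

**Lemma 4.** *The data set $F(x)$ is admissible. The data sets $F(x)$ and $F(x+y)$ are equal or differ by the insertion or deletion of one record.*

*Proof.* The first statement holds by construction. If $y$ fails the norm test, nothing changes. Otherwise, run Step 1 on $x$ and $x+y$ side by side through the pairs of $x+y$, regarding $y$ as absent from the first run. The other pairs keep their relative order.

We show by induction that the sets of present records always have the form $D$ and $D\cup\{z\}$, in some order. Initially $z=y$. Consider the next pair whose inner product exceeds $\tau d$ in absolute value.

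- If both members lie in $D$, both runs discard them.
- If the pair is $\{z,z'\}$ with $z'\in D$, only the run containing $z$ discards it. The two sets become $D$ and $D\setminus\{z'\}$.
- In every other case neither run acts.

The form is preserved in each case. $\blacksquare$

Condition (1) is symmetric in the two data sets. Lemmas 3 and 4 therefore show that $Q^*\in\mathcal Q_\epsilon$, for data sets of any size.

#### 2.1.4 Mean and variance of the message

**Lemma 5.** *Under (4), uniformly in $\|\theta\|\le R$,*
$$\mathbb E_\theta\|Z\|^2\le(1-\eta)(d+5m\epsilon),\qquad\|b(\theta)\|=O(m^{-1}d^{-3/2}),\qquad\|\nabla b(\theta)\|_{\rm op}=O(d^{-3/2}).$$

*Proof.* In Step 4 we have $\sum_{i\in A}v_iv_i^T\preceq I_d$. The second moment of (5) is thus at most $d+|A|\,\mathbb E\xi_1^2$, where $\mathbb E\xi_1^2=1+u\phi(u)/p$. Hence
$$\mathbb E_\theta\|Z\|^2\le(1-\eta)\big(d+m(t+u\kappa)\big).$$
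From $e^{-\epsilon}/2\le p\le e^{-u^2/2}/2$ we get $u^2\le2\epsilon$, so $u\kappa\le4\epsilon$ by (7). Also $t\le\epsilon$. This proves the first bound.

For the mean, write $A=A_0\cap F(x)$, where $A_0$ subsamples all $m$ records. Put
$$w_i(x)=\mathbb 1\{i\in F(x)\}\,\mathbb E[h(A)\mid i\in A_0].$$
Since $t\,\mathbb E\xi_1=\kappa$, we have $\mathbb E[Z|x]=\frac cm\sum_iw_i(x)x_i$. By exchangeability,
$$b(\theta)=-\mathbb E_\theta[(1-w_1)X_1].\tag{10}$$

We now bound $\mathbb E_\theta(1-w_1)$. Condition on $1\in A_0$, and put $G_i=X_i-\theta$ and $r=\sqrt{8L}$. Let $G_{A_0}$ be the matrix with rows $G_i$, $i\in A_0$. Consider the event that, for all $i\ne j$,
$$\|G_i\|\le\sqrt d+r,\qquad|\langle G_i,\theta\rangle|\le rR,\qquad|\langle X_i,G_j\rangle|\le r\|X_i\|,$$
$$|A_0|\le k,\qquad\|G_{A_0}\|_{\rm op}\le\sqrt d+\sqrt k+r.$$
The bound on $|A_0|$ fails with probability at most $(emt/k)^k\le e^{-k}$. A standard Gaussian $k\times d$ matrix has norm above $\sqrt d+\sqrt k+r$ with probability at most $e^{-r^2/2}=(md)^{-4}$ (Davidson and Szarek, 2001, Theorem II.13). The other conditions follow from the usual Gaussian tail bounds. Altogether, the event fails with probability at most $\omega=7m^{-2}d^{-4}$.

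Each of $\sqrt k$, $r$ and $\sqrt kR$ is at most $\sqrt{\Delta d}$. On the event, for large $d$, we therefore have
$$\max\{\|X_i\|^2/d,\ \Lambda(A_0)\}\le(1+3\sqrt\Delta)^2\le1+\rho,$$
$$|\langle X_i,X_j\rangle|\le r\|X_i\|+rR+R^2\le10\,d\sqrt{\Delta/k}\le\tau d.$$
So nothing is filtered and $h(A)=1$. This shows $\mathbb E_\theta(1-w_1)^2\le\mathbb E_\theta(1-w_1)\le\omega$.

By (10), $\|b(\theta)\|^2\le\omega(d+R^2)$, and $R^2\le d$ for large $d$. This is the second bound. Differentiating the Gaussian density in (10) gives $\nabla b=-\mathbb E_\theta[(1-w_1)X_1S^T]$. Hölder's inequality with exponents $2,4,4$ yields
$$\|\nabla b\|_{\rm op}\le\sqrt\omega\,(R+2)\cdot2\sqrt m=O(d^{-3/2}).\qquad\blacksquare$$

To finish, let $J=\nabla_\theta\mathbb E_\theta Z=c(I_d+\nabla b)$. We also have $J=\mathbb E_\theta[ZM^T]$. Since $J$ is invertible, so is $I_\theta(Q^*)$, and the Cramér–Rao inequality gives $J\,I_\theta(Q^*)^{-1}J^T\preceq\operatorname{Cov}_\theta(Z)$. Thus
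$$\operatorname{tr}\big(I_\theta(Q^*)^{-1}\big)\le\frac{\mathbb E_\theta\|Z\|^2}{c^2(1-\|\nabla b\|_{\rm op})^2}\le\frac{1+o(1)}{1-\eta}\,\frac{d^2}{m^2\kappa^2}.\tag{11}$$
As $\eta\to0$, this and part (a) prove part (b). $\blacksquare$

### 2.2 Replacing a record

Now require $Q(B|x)\le e^\epsilon Q(B|x')$ for data sets of size $m$ that differ in one record. For $m=1$ this is the definition used by Kalinin and Steinberger (2025).

Put $\lambda=e^\epsilon-1$, and let $\gamma_\epsilon>0$ be the unique solution of $\gamma=\lambda\,\mathbb E(G-\gamma)_+$, where $G\sim N(0,1)$. Define
$$\eta_\epsilon=\frac{\Phi(-\gamma_\epsilon)}{1+\lambda\Phi(-\gamma_\epsilon)},\qquad E_\epsilon=\max\Big\{\frac{\kappa_{\epsilon/2}^2}{\gamma_\epsilon^2},\ 1-\eta_\epsilon\Big\}.$$

**Theorem 3.** *Assume (4) and $d^2/(nm^2\gamma_\epsilon^2)=o(R^2)$. Under replacement privacy, the minimax risk lies between*
$$(1-o(1))\frac{d^2}{nm^2\gamma_\epsilon^2}\qquad\text{and}\qquad\frac{1+o(1)}{E_\epsilon}\,\frac{d^2}{nm^2\gamma_\epsilon^2}.$$
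*We have $E_\epsilon>1/2$ for all $\epsilon$, and $E_\epsilon\to1$ both as $\epsilon\to0$ and as $\epsilon\to\infty$.*

At $\epsilon=1$ the formulas give $E_1\approx0.993$. As $\epsilon\to0$ we have $\gamma_\epsilon^2\sim\frac2\pi\tanh^2(\epsilon/2)$. At high privacy, the optimal total information of a holder is therefore asymptotically $m^2$ times that of the sign mechanism. The proof is in Appendix A.3.

### 2.3 Approximate privacy

A mechanism is $(\epsilon,\delta)$-private if $Q(B|x)\le e^\epsilon Q(B|x')+\delta$ whenever $x$ and $x'$ differ by one insertion or deletion. A small $\delta$ does not change the answer.

**Theorem 4.** *If $\delta d^2/\kappa_\epsilon^4\to0$, then $\operatorname{tr}I_\theta(Q)\le(1+o(1))m^2\kappa_\epsilon^2$, uniformly over $\theta$ and all $(\epsilon,\delta)$-private $Q$. Theorem 2 then also holds with the infimum taken over $(\epsilon,\delta)$-private protocols.*

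The proof is in Appendix A.4.

## 3 Comparison with standard mechanisms

The table gives the leading term of the total variance in units of $d^2/(nm^2\epsilon^2)$, under (4) and as $\epsilon\to0$.

| Mechanism | Privacy | Total variance |
|---|---|---|
| Pooled threshold mechanism | pure | $\pi/2$ |
| Sum plus Gaussian noise, calibrated as in Dwork and Roth (2014) | $(\epsilon,\delta)$ | $2\log(1.25/\delta)$ |
| Sum plus Euclidean $K$-norm noise (Hardt and Talwar, 2010) | pure | $d$ |
| Separate randomization of each record | pure | at least $\pi m/2$ |
| Any message based on one projection, such as a noisy count of signs | pure | at least $m\epsilon^2$ |

The first row uses $\kappa_\epsilon^2\sim2\epsilon^2/\pi$. The next two are the noise variances when records are clipped to norm $(1+o(1))\sqrt d$. The fourth follows from (8) with $m=1$. The last holds because one projection of $m$ records carries information of trace $m$ even without privacy. At $\delta=10^{-10}$, the second entry is about $30$ times the first.

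## 4 Discussion

We have found the efficiency bound for a high-dimensional Gaussian mean under federated differential privacy, and a mechanism that attains it. For a fixed total number of records, storing them in groups of $m$ divides the minimax risk by $m$, to first order. In the regime (4), neither interaction nor a small $\delta$ improves the leading constant.

Three questions remain. First, the lower bound in Theorem 1 holds for all $m$, but we do not match it when $m\epsilon$ is of order $d/\log(md)$ or larger. In particular, we do not obtain the constant for a single trusted curator. Second, under replacement privacy with fixed $\epsilon$, the factor $E_\epsilon$ separates our two bounds. Third, privacy is exact in finite samples but efficiency is asymptotic. Our choice of $\rho$ gives slow convergence, and we have not tuned it for moderate $d$.

## A Appendix

### A.1 Proof of Theorem 2

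#### A.1.1 Upper bound

By Lemma 5, $b\circ\Pi$ has a Lipschitz constant $\ell=o(1)$. For $\|\theta\|\le R$ we have $\theta+b(\Pi\theta)=\mathbb E_\theta\bar Z/c$. Subtracting this from (6) gives
$$(1-\ell)\|\hat\theta-\theta\|\le\|\bar Z-\mathbb E_\theta\bar Z\|/c.$$
As in (11), it follows that
$$\mathbb E_\theta\|\hat\theta-\theta\|^2\le\frac{\mathbb E_\theta\|Z\|^2}{nc^2(1-\ell)^2}\le\frac{1+o(1)}{1-\eta}\,\frac{d^2}{nm^2\kappa^2}.\tag{12}$$
The plain average obeys the same variance bound. Its squared bias is $O(m^{-2}d^{-3})$, which is negligible when $n\kappa^2=o(d^5)$.

#### A.1.2 Lower bound

Fix a protocol with transcript $Z$. Let $S_j$ be the score of holder $j$ and $M_j=\mathbb E_\theta[S_j|Z]$.

Given the past, each message depends on only one holder's data. By induction over the messages, the data sets are conditionally independent given $Z$. Hence $\mathbb E_\theta\langle M_j,M_l\rangle=\mathbb E_\theta\langle S_j,S_l\rangle=0$ for $j\ne l$.

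Averaging over the other holders' data preserves (1), so (8) applies to each $M_j$. The Fisher information of the transcript thus has trace at most $nm^2\kappa^2$, for every $\theta$.

Give the coordinates of $\theta$ independent priors with density $\sigma^{-1}\cos^2(\pi s/2\sigma)$ on $[-\sigma,\sigma]$, where $\sigma=R/\sqrt d$. This prior is supported in the ball, and its Fisher information has trace $\pi^2d^2/R^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk from below by $d^2$ divided by the sum of the prior trace and the expected data trace. Therefore
$$\sup_{\|\theta\|\le R}\mathbb E_\theta\|\tilde\theta-\theta\|^2\ge\frac{d^2}{nm^2\kappa^2+\pi^2d^2/R^2}.$$
The second term of the denominator is negligible by assumption. $\blacksquare$

### A.2 Proof of inequality (7)

Write $\bar\Phi=1-\Phi$ and evaluate all functions at $u>0$. Since $e^\epsilon=\Phi/\bar\Phi$, we have $\kappa=\phi/\bar\Phi-\phi/\Phi$. Hence
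$$\kappa-u=\frac{f(u)}{\Phi\bar\Phi},\qquad f(u):=\phi\,(2\Phi-1)-u\,\Phi\bar\Phi.$$
Differentiation gives
$$f'=2\phi^2-\Phi\bar\Phi,\qquad f''=u\phi^2\Big(2\int_0^1e^{u^2(1-s^2)/2}\,ds-4\Big).$$
So $f''$ is first negative and then positive. Thus $f'$ decreases from $f'(0)=1/\pi-1/4\in(0,0.07)$ and then increases to its limit $0$. In particular, it changes sign once. As $f(0)=f(\infty)=0$, we obtain $0<f(u)\le0.07u$.

For $u\le1$ we have $\Phi\bar\Phi>0.13$, so $0<\kappa-u<u$. For $u>1$, Mills' inequality $\phi/\bar\Phi<u+1/u$ gives $0<\kappa-u<1$. $\blacksquare$

### A.3 Proof of Theorem 3

Write $\gamma=\gamma_\epsilon$.

*Lower bound.* Take $\theta=0$ and fix all records but one, called $X$. For an event $B$ of positive probability, the function $y\mapsto\mathbb P(Z\in B|X=y)$ is proportional to a function $r$ with values in $[1,e^\epsilon]$. For every unit vector $v$,
$$\mathbb E[r(X)(\langle v,X\rangle-\gamma)]\le-\gamma+\lambda\,\mathbb E(G-\gamma)_+=0.$$
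Hence $\|\mathbb E[X|Z\in B]\|\le\gamma$ for all such $B$, and so $\|\mathbb E[X|Z]\|\le\gamma$ almost surely. Using this in place of Lemma 1, Subsection 2.1.2 and Appendix A.1.2 give the lower bound.

*Upper bound.* A replacement is a deletion followed by an insertion. So $Q^*$ with parameter $\epsilon/2$ is allowed, and it gives the first term of $E_\epsilon$.

For the second term, omit Step 1 and use
$$u=\gamma,\qquad p=\Phi(-\gamma),\qquad t=\frac{\lambda p}{1+\lambda p},\qquad\eta=\frac t\lambda=\eta_\epsilon.$$
Inequality (9) did not use admissibility, so it still holds. It gives
$$\nu_{x+y}\le\frac{1-t+t/p}{1-t}\,\nu_{x+y'}=e^\epsilon\nu_{x+y'}.$$
Let $q\ge\eta$ be the probability of abstention on $x$. Those on $x+y$ and $x+y'$ both lie in $[q,q+t]$, so their ratio is at most $1+t/\eta=e^\epsilon$. The mechanism is therefore private.

The equation defining $\gamma$ says that $t\phi(u)/p=\gamma$, so $\gamma$ takes the role of $\kappa$. The proof of Lemma 5 applies once we check that $t\le\epsilon$ and $\gamma^2\le4\epsilon$. The first holds because $t\le\lambda/(1+\lambda)$. For the second, the probability density $(1+\lambda\mathbb 1\{s>\gamma\})\phi(s)/(1+\lambda p)$ has mean $\gamma$ and is at most $e^\epsilon\phi(s)$. Jensen's inequality gives $e^{\gamma^2}\le e^{\epsilon+\gamma^2/2}$, that is, $\gamma^2\le2\epsilon$. Now (12) yields the second term of $E_\epsilon$.

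Finally, $\eta_\epsilon<\min\{1/2,1/\lambda\}$. As $\epsilon\to0$, both $\gamma_\epsilon$ and $\kappa_{\epsilon/2}$ are asymptotic to $\epsilon\phi(0)$. These facts give the stated properties of $E_\epsilon$. $\blacksquare$

### A.4 Proof of Theorem 4

Take $\theta=0$ and $\delta\le1$, and fix a record $i$. We first approximate $Q$ by a kernel that is purely private in that record, as in Feldman et al. (2021).

Let $Q_\circ=Q(\cdot|x_{-i})$. Drop the part of $Q(\cdot|x)$ that is singular to $Q_\circ$, and clip its density to $[e^{-\epsilon},e^\epsilon]$. This removes mass $a_+\le\delta$ and adds mass $a_-\le\delta$. Restore total mass one by taking a convex combination with the constant density $e^\epsilon$ or $e^{-\epsilon}$. The resulting kernel $Q'$ satisfies the hypothesis of Lemma 1 given $x_{-i}$. Its total variation distance from $Q(\cdot|x)$ is at most
$$\tfrac12\big(a_++a_-+|a_+-a_-|\big)\le\delta.$$

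Let $M$ be the score under $Q$. For $H>0$ put $M_H=M\,\mathbb 1\{\|M\|\le H\}$ and
$$T_H=\mathbb E\|M_H\|^2=\sum_i\mathbb E\langle M_H,X_i\rangle.$$
Passing to $Q'$, applying Cauchy–Schwarz and Lemma 1, and passing back gives
$$\mathbb E\langle M_H,X_i\rangle\le\kappa\sqrt{T_H+\delta H^2}+2\delta H\sqrt d.$$

Choose $H=Kd/\kappa$, where $K\to\infty$ so slowly that $K^2\delta d^2/\kappa^4\to0$. Then also $K\delta d^{3/2}/\kappa^3\to0$. Summing over $i$, we see that $s=T_H/(m^2\kappa^2)$ satisfies $s\le\sqrt{s+o(1)}+o(1)$. Hence $s\le1+o(1)$.

The truncation is negligible, because
$$\operatorname{tr}I_0(Q)-T_H\le\frac{\mathbb E\|S\|^4}{H^2}\le\frac{3m^2\kappa^2}{K^2}=o(m^2\kappa^2).$$
This proves the information bound. The argument of Appendix A.1.2 then gives the minimax lower bound, and $Q^*$ attains it. $\blacksquare$
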